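# A square-root law for weak error in sparse leaky integrate-and-fire networks, and its failure under reciprocal inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the weak error of Euler–Maruyama simulation with step $h$ grows with the number of neurons $N$ and the horizon $T$ in current-based leaky integrate-and-fire networks. Dou, Chen, Lin and Xiao obtained a bound that is linear in $N$ and $T$, conditional on regularity of a backward equation.

We consider networks whose degrees, coefficients, inverse noise amplitudes and numerical spike counts per unit time are at most polylogarithmic in $1/h$. For bounded Lipschitz functionals of the spike trains or of an output current, we prove that the weak error is at most

$$h\sqrt{NT}+hN_{\leftrightarrow}T$$

up to polylogarithmic factors, where $N_{\leftrightarrow}$ counts reciprocally connected pairs. No regularity, density or stability hypothesis on the dynamics is needed.

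Explicit networks with bounded weights and noise amplitude $1/|\log h|$ attain both terms up to polylogarithmic factors, even for a smooth function of one terminal current. In this class, linear growth therefore improves to square-root growth, and no further, when there is no directed cycle of length two. With such cycles it cannot be improved.

## 1 Introduction

### 1.1 Motivation: why weak errors need not add up

A time-driven simulation of a leaky integrate-and-fire (LIF) network makes a small error at every spike. Adding these errors over $N$ neurons and a horizon $T$ suggests a weak error of order $hNT$. The Euler–Maruyama (EM) bounds of Dou, Chen, Lin and Xiao [1, Sections 4 and 7] have this form when their local constants are uniformly bounded. The discussion in [1] raises the possibility that, in suitable regimes, readout errors do not accumulate over time or depth at all.

Two mechanisms determine the worst case. A scheme may change, by a relative amount $h$, the probability of a pattern that the exact network also produces. Like the bias of a coin, this takes about $h^{-2}$ trials to detect. A scheme may instead produce, with probability $h$, a pattern that the exact network almost never produces. Then $h^{-1}$ trials suffice. We show that both mechanisms occur, and that at a time resolution of two steps the second requires a reciprocal connection.

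### 1.2 Related work

**Error bounds for spiking networks.** The closest work is [1], whose model and scheme we use. Its weak theorems treat smooth terminal observables. They assume bounded derivatives of the backward value function, together with one-step density and moment bounds. For Hawkes processes, Coutin and Khabou [2] bound the discretization error by thinning a common Poisson measure. We also use thinning, but we move the Poisson points and compare laws in Hellinger distance.

**Artifacts of the grid.** Grid-based spike detection is known to distort synchrony [3, 4], and synchrony is known to defeat winner-take-all competition [5]. Our examples turn these effects into lower bounds. They also use clocked spiking neurons as logic gates, an idea found in Maass [6].

**Comparison of laws for diffusions.** For Langevin diffusions with smooth drift, Dalalyan [7] bounded the relative entropy of the Euler scheme by $O(hT)$. Mou, Flammarion, Wainwright and Bartlett [8] obtained $O(h^2T)$ for time marginals, which is a square-root law in $T$. Those arguments use nondegenerate noise and have no resets. Here the voltage receives no direct noise, and the firing intensity jumps at incoming spikes.

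**Tools.** We use the Rice–Durbin first-passage formula [9], thinning of point processes [10, 11], and a variant of the Hellinger inequality of Kabanov, Liptser and Shiryaev [12].

### 1.3 Contributions and interpretation

The following statements hold up to polylogarithmic factors, for the class described in the abstract, until the errors reach order one. The lower bounds use noise amplitude $1/|\log h|$.

1. **Feedforward errors accumulate.** A smooth function of one output current can have weak error $h\sqrt{NT}$. The example can have $N$ and $T$ both comparable to the depth.
2. **Reciprocal inhibition gives linear growth.** The same observable can have weak error $hN_{\leftrightarrow}T$, with $N_{\leftrightarrow}$ comparable to $N$.
3. **Nothing worse occurs.** Except with probability $h\sqrt{NT}+hN_{\leftrightarrow}T$, all numerical spikes can be matched to exact spikes within $2h$ under a suitable coupling. This holds for recurrent networks whatever their Lyapunov exponents.
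4. **A tolerance of two steps is needed.** If matched spikes must share a grid cell, the failure probability can be $hNT$ already with two layers.

The coupling in item 3 does not drive the two models with the same Brownian motion. It says that a simulated trial is close to a typical exact trial.

### 1.4 Notation

| Symbol | Meaning |
|---|---|
| $\alpha,\gamma$ | $1/\tau_{\rm v}$ and $1/\tau_{\rm c}$, the inverse time constants |
| $\lfloor t\rfloor,\lceil t\rceil$ | Rounding down and up to the grid $h\mathbb Z$ |
| $N_{\leftrightarrow}$ | Number of pairs $\{p,q\}$ with $W_{pq}W_{qp}\ne0$ |
| $\Lambda$ | Bound on local parameters (Assumption 2.1) |
| $c,C$ | Positive constants depending only on $\tau_{\rm v},\tau_{\rm c}$ |
| $x\lesssim y$, $x=\tilde O(y)$ | $\lvert x\rvert\le\Lambda^Cy$ |
| $\mathrm{TV}$, $\mathrm{Hel}^2$ | $\sup_A\lvert P(A)-Q(A)\rvert$ and $\int(\sqrt{dP}-\sqrt{dQ})^2$ |

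### 1.5 Organization

Section 2 sets up the model and states the results. Section 3 constructs the examples. Section 4 compares the exact and numerical firing intensities of one neuron, and Section 5 deduces the network bound. Two routine estimates are proved in the Appendix.

## 2 Current-based LIF network and EM scheme

### 2.1 Dynamics and discretization

We scale voltages so that the reset is $0$ and the threshold is $1$. Neuron $p$ obeys

$$dv_p=(-\alpha v_p+I_p)\,dt,\qquad dI_p=-\gamma(I_p-b_p(t))\,dt+\gamma\sigma_p\,dB_p,$$

with independent Brownian motions $B_p$. When $v_q$ reaches $1$, it is reset to $0$ and each $I_p$ jumps by $W_{pq}$. We take $W_{pp}=0$.

The scheme is that of [1, Section 4.2]. It makes one EM step for these equations. Every neuron whose new voltage is at least $1$ then spikes, and the resets and current jumps are applied at that grid time. We interpolate the numerical voltage linearly within a step, using its value before reset at the right endpoint.

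Both models start from the same deterministic state, and $T\ge1$ is a multiple of $h$.

**Assumption 2.1 (Local bounds).** We have $\Lambda\ge\log(1/h)\ge2$. Each neuron has at most $\Lambda$ neighbours, counting both directions. The quantities

$$|W_{pq}|,\quad \sup|b_p|,\quad \mathrm{Lip}(b_p),\quad \sigma_p,\quad 1/\sigma_p,\quad |v_p(0)|,\quad |I_p(0)|$$

are at most $\Lambda$, and $v_p(0)\le1-1/\Lambda$.

The *load* of a trajectory is the largest number of spikes fired by one neuron in a closed unit interval, up to time $T$. Let $\pi_\Lambda$ be the probability that the numerical load exceeds $\Lambda$.

### 2.2 Linear representation of the voltage

Put $K(t)=\int_0^te^{-\alpha(t-u)-\gamma u}\,du$ for $t\ge0$, and $K(t)=0$ for $t<0$. A neuron with input spikes $s_j$ of weights $W_j$, and with its own spikes at $r_i$, has voltage

$$v(t)=\mu(t)+G(t)+\sum_jW_jK(t-s_j)-\sum_{r_i\le t}e^{-\alpha(t-r_i)}.\tag{2.1}$$

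Here $\mu$ is the deterministic response to $b$ and the initial state, and $G(t)=\gamma\sigma\int_0^tK(t-u)\,dB(u)$. The pair $X=(G,\dot G)$ is a time-homogeneous Gaussian Markov process.

The numerical voltage has the same form, with a deterministic response $\mu^h$ and

$$K^h(mh)=h\sum_{i=0}^{m-1}(1-\alpha h)^{m-1-i}(1-\gamma h)^i,\qquad G^h(t)=\gamma\sigma\int_0^tK^h(t-\lceil u\rceil)\,dB(u).$$

Each numerical reset subtracts $1$ plus the overshoot, and this term decays by a factor $1-\alpha h$ per step. For small $h$, the standard Euler estimates for stable linear equations give

$$|K^h-K|(t)+|\dot K^h-\dot K|(t)\le Che^{-ct},\qquad |\mu^h-\mu|+|\dot\mu^h-\dot\mu|\le C\Lambda h.\tag{2.2}$$

The first bound also holds for the reset kernel.

**Lemma 2.2 (Typical noise).** Let $h$ be small and $T\le h^{-3}$. Put $e=G^h-G$ and $\sigma_*=C\sigma|\log h|^{1/2}$. With probability at least $1-h^{100}$, for all $t,t'\le T+1$,

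$$|X(t)|\le\sigma_*,\qquad |\dot G(t)-\dot G(t')|\le\sigma_*\sqrt{h+|t-t'|},$$

$$|e(t)|+|\dot G^h(t)-\dot G(\lfloor t\rfloor)|\le\sigma_*h,\qquad |e(t)-e(t')|\le\sigma_*h\sqrt{h+|t-t'|}.$$

We call this event $\mathcal N_p$ for neuron $p$.

### 2.3 Comparison in law

Let $d(h,T)$ be the infimum, over all couplings of the two models, of the probability that the following fails: every neuron has the same spike count on $[0,T]$ in both models, and corresponding numerical and exact spike times satisfy $0\le\hat s-s\le2h$.

A *readout* is an observable bounded by $1$ of either of two kinds:

- a functional of the spike trains that changes by at most $\Lambda\epsilon$ when every spike moves by at most $\epsilon$, such as a function of the spike counts;
- a $\Lambda$-Lipschitz function of $I_p(T)$, where $p$ has no outgoing synapses.

Its *weak error* is the absolute difference between its exact and numerical expectations.

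### 2.4 Main results

> **Theorem 2.3 (Lower bounds).** There are $h_0>0$ and a smooth step function $\phi:\mathbb R\to[0,1]$, depending only on $\tau_{\rm v},\tau_{\rm c}$, with the following property. Let $h\le h_0$ with $1/h\in\mathbb N$, and let $n\ge2$ and $k\ge1$ be powers of two with $nk\le h^{-2}$.
>
> **(a)** There is a two-layer feedforward network with $N=2n$ and $T\le Ck|\log h|$ in which a readout of the spike counts has weak error at least $c\min\{1,h\sqrt{nk}\}$.
>
> **(b)** If $k\le n$, there is a layered feedforward network with $N\le Cn|\log h|^2$, and with depth and horizon at most $Ck|\log h|^2$, in which $\phi(I_{\rm out}(T))$ has weak error at least $c\min\{1,h\sqrt{nk}\}$.
>
> **(c)** There is a network with $N_{\leftrightarrow}=n$, $N\le C(n+|\log h|)$ and $T\le Ck|\log h|$ in which $\phi(I_{\rm out}(T))$ has weak error at least $c\min\{1,hnk\}$.
>
> **(d)** In the network of (a), the law of the numerical spike trains is at total variation distance at least $c\min\{1,hnk\}$ from the law of the exact spike trains rounded up to the grid.
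>
> All these networks have $\sigma_p=1/|\log h|$. Their degrees, weights, inputs, input Lipschitz constants and initial values are bounded by $C$. They satisfy Assumption 2.1 with $\Lambda=|\log h|$, and $\pi_\Lambda\le h^{10}$.

> **Theorem 2.4 (Matching upper bound).** Under Assumption 2.1,
> $$d(h,T)\le2\pi_\Lambda+\Lambda^C\big(h\sqrt{NT}+hN_{\leftrightarrow}T\big).$$
> Every readout has weak error at most $6\pi_\Lambda+\Lambda^C(h\sqrt{NT}+hN_{\leftrightarrow}T)$.

The term $\pi_\Lambda$ involves only the simulation, so it can be estimated by running it. It is negligible in two standard cases.

**Proposition 2.5 (Load).** Suppose the local bounds in Assumption 2.1 hold with a constant independent of $h$, and $NT\le h^{-2}$. Suppose also that either the network is feedforward of fixed depth, or $\tau_{\rm c}\sum_q(W_{pq})_+\le\varkappa$ for all $p$ and a fixed $\varkappa<1$. Then $\pi_\Lambda\le h^{10}$ for $\Lambda=|\log h|$ and all small $h$.

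## 3 Lower bounds via ties on the grid

Throughout this section $\sigma_p=1/|\log h|$, so that $\sigma_*=o(1)$ as $h\to0$.

### 3.1 Clocked neurons

Set

$$w_*=\frac1{10\min\{K(1),K(2)\}},\qquad H=2+2w_*\sup K.$$

Fix a small constant $\ell>0$. Let $\chi_0$ be a smooth even bump supported in $[-1,1]$, with $\chi_0(0)=1$ and $\chi_0'>0$ on $(-1,0)$. Let $P$ be an even integer comparable to a large constant times $|\log h|$.

A neuron with *phase* $a\in\mathbb Z$ and *peak* $y$ has

$$\mu(t)=-H+(H+y)\sum_{i:\,a+iP\ge1}\chi_0\Big(\frac{t-a-iP}{\ell}\Big).$$

This is realized by $b=J+\tau_{\rm c}\dot J$, where $J=\dot\mu+\alpha\mu$, and the initial state $(-H,-\alpha H)$. The supports of the pulses are the neuron's *windows*.

Work on $\bigcap_p\mathcal N_p$. As long as neurons have fired only in their windows, at most once in each, (2.2) shows that both models satisfy

$$v(t)=\mu(t)+\sum_jW_jK(t-s_j)-\sum_{r_i\le t}e^{-\alpha(t-r_i)}+o(1),\tag{3.1}$$

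each with its own spike times. The same holds for $\dot v$. By the choice of $P$, all spikes, pulses and noise older than $P/3$ contribute at most $h^{100}$.

Every neuron below has peak at most $3/2$ and at most two excitatory inputs, each of weight at most $w_*$. Outside its windows it therefore has $v\le-2+o(1)$. Its voltage without reset never exceeds $3/2+o(1)$, as the constructions will show, so after a spike it stays below $3/2-e^{-2\alpha\ell}+o(1)<1$ for the rest of the window. By induction over spikes, (3.1) holds throughout.

### 3.2 Warm-up: a race between two neurons

Take neurons A and B with phase $0$ and peak $3/2$. In a *one-way race*, A projects to B with weight $-w$. In a *two-way race*, B also projects to A with that weight. We choose $\ell$ so that $\dot K\ge1/2$ on $(0,2\ell]$, and put $w=2\sup|\dot\mu|+4$.

For the window centred at $iP$, define a neuron's *free voltage* using only the baseline, the $i$th pulse and the noise after time $(i-\frac12)P$. Let $\zeta$ be the first time in the window at which the free voltage reaches $1$, or the end of the window if it does not. For the scheme, use its own free voltage and round $\zeta$ up to the grid. Within each model, these times are independent and identically distributed over neurons and windows, after translation.

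**Lemma 3.1 (Outcome of a race).** Consider $n$ races over $k$ windows. In each model, the following holds outside an event of probability $h^{20}$. A neuron fires in a window if and only if no neuron inhibiting it has a strictly smaller $\zeta$. Its spike time, rounded up, is then $\lceil\zeta\rceil$. In the exact model, rivals never have equal $\zeta$.

*Proof.* Until the first spike of the pair, each voltage is within $h^{100}$ of its free voltage. The free voltage peaks at $3/2+o(1)$. At each time in the window it is Gaussian with standard deviation at least $c\sigma$, so it is within $Ch^{100}$ of $1$ with probability at most $h^{99}$.

For the scheme, exclude this event at every grid time. The actual and free voltages then give the same threshold decisions.

For the exact model, the crossing occurs on the rising flank, where $\dot v\ge c$. The perturbation therefore moves it by at most $Ch^{100}$. The same Gaussian bound lets us exclude that $\zeta$ is this close to a grid point or to its independent rival.

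Finally, suppose inhibition reaches a neuron that has not fired. By (3.1), its voltage has derivative at most $\sup|\dot\mu|-w/2+o(1)<0$ for the rest of the window, so it does not fire. ∎

The numerical $\zeta$ takes at most $C/h$ values. By Cauchy–Schwarz, the probability of a numerical tie is

$$\mathsf q=\sum_m\mathbb P(\zeta=mh)^2\ge ch.\tag{3.2}$$

Symmetry now gives the following probabilities, up to the exceptional event.

| Event in one window | Exact | Numerical |
|---|---|---|
| B fires in a one-way race | $1/2$ | $(1+\mathsf q)/2$ |
| Both fire in a two-way race | $0$ | $\mathsf q$ |

### 3.3 Gates and delays

A clocked neuron carries one bit per window, namely whether it fires.

**Lemma 3.2 (Gates).** In both models, on $\bigcap_p\mathcal N_p$, one neuron can compute AND, OR, NOT or a copy of input bits of a common phase. Its latency can be chosen to be $1$ or $2$.

*Proof.* For input phase $a$ and latency $m$, use phase $a+m$, weights $\epsilon_j/(10K(m))$ with $\epsilon_j=\pm1$, and peak $1-\kappa/10$. For input bits $x_j$, (3.1) shows that the maximum over the window of the voltage without reset is

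$$1+\frac{\sum_j\epsilon_jx_j-\kappa}{10}+O(\ell)+o(1).$$

Take positive signs with $\kappa=3/2$ for AND and $\kappa=1/2$ for OR or a copy. Take $\epsilon_1=-1$ and $\kappa=-1/2$ for NOT. The margin $1/20$ exceeds the error terms when $\ell$ and $h$ are small. ∎

A chain of $P$ copies of latency $2$ lags exactly one window behind a chain of $P$ copies of latency $1$. The two chains have equal depth, so a strictly layered network can combine bits from different windows.

### 3.4 Proof of Theorem 2.3

**Part (a).** Run $n$ one-way races until $T=kP+1$. Let $S$ count the spikes of all B neurons, and put $M=nk$. Up to total variation $O(h^{20})$, $S$ is binomial with $M$ trials. Its parameter is $1/2$ in the exact model and $(1+\mathsf q)/2$ in the scheme.

For $0\le x-\frac12\le\frac1{4\sqrt M}$, Stirling's formula gives

$$\frac d{dx}\mathbb P\big(\mathrm{Bin}(M,x)\ge M/2\big)=M\binom{M-1}{M/2-1}x^{M/2-1}(1-x)^{M/2}\ge c\sqrt M.$$

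By (3.2), the readout $\mathbf 1\{S\ge M/2\}$ has the stated error.

**Part (b).** We compute this bit inside the network. Numbers are represented by $m=\log_2M+1$ parallel bits. A ripple-carry adder, padded with copies, has $O(m^2)$ gates, depth $O(m)$ and bounded degree.

A binary tree of adders sums the $n$ bits of each window. Then, for $j=0,\dots,\log_2k-1$, add the current stream to a copy delayed by $2^j$ windows. The $k$th value of the final stream is $S$, and the OR of its two leading bits is $\mathbf 1\{S\ge M/2\}$.

This uses $O((n+\log k)m^2+kPm)$ neurons. The depth and the elapsed time are $O(m^2+kP)$. These are the stated sizes.

Connect the last gate with weight $w_*$ to an output neuron with $\mu\equiv-H$. Let $T$ be one time unit after the centre of the relevant window. If the bit is $0$, then $I_{\rm out}(T)=-\alpha H+o(1)$. If it is $1$, then $I_{\rm out}(T)\ge-\alpha H+c$. A fixed smooth step $\phi$ therefore reads the bit.

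**Part (c).** Run $n$ two-way races. An AND gate for each pair detects whether both neurons fire, and a binary OR tree combines the results. Feed its output into a ring of $P$ gates of latency $1$, consisting of one OR gate and $P-1$ copies. The ring stores a $1$ once it has received one, and it adds no reciprocal pair.

Read the ring as in (b), after it has received the $k$th window. Up to $O(h^{20})$, the exact expectation is $0$ and the numerical expectation is $1-(1-\mathsf q)^{nk}\ge c\min\{1,hnk\}$.

**Part (d).** Let $\mathsf q'$ be the probability that two independent exact times $\zeta$ fall in the same grid cell. Up to negligible errors, we have two families of independent trials:

- The A and B of one race fire in the same cell with exact probability $\mathsf q'/2$ and numerical probability $\mathsf q$.
- Group the A neurons into $n/2$ couples. A couple fires in the same cell with exact probability $\mathsf q'$ and numerical probability $\mathsf q$.

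In one family, the larger probability $x\ge\mathsf q$ is at least $\sqrt2$ times the smaller. Take $m=\min\{nk/2,\lceil1/x\rceil_{\mathbb Z}\}$ of its trials, where $\lceil\cdot\rceil_{\mathbb Z}$ rounds up to an integer. The probabilities of seeing no coincidence differ by at least

$$(1-x/\sqrt2)^m-(1-0.9x)^m\ge cmx\ge c\min\{1,hnk\}.$$

In every construction the load is at most $1$ on $\bigcap_p\mathcal N_p$, which gives the bound on $\pi_\Lambda$. ∎

**Remark 3.3.** Multiply $\phi(I_{\rm out})$ by a smooth function of the voltage of the gate feeding the output, equal to $1$ below $-1$ and to $0$ above $-1/2$. The value at $T$ is unchanged on the typical-noise event, and the observable is now spike-map compatible in the sense of [1]. Thus (b) and (c) also hold for that class of observables.

## 4 A single neuron: comparison of firing intensities

We turn to Theorem 2.4. We may assume

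$$h\sqrt{NT}\le\Lambda^{-C_*},\tag{4.1}$$

where the constant $C_*$ is chosen last, since otherwise the theorem is trivial. In particular $h$ is small and $NT\le h^{-2}$.

### 4.1 Cycles and their hazards

On $\mathcal N_p$, a neuron receiving at most $2\Lambda^2$ spikes per unit interval has $|v|+|\dot v|\lesssim1$ in both models, whatever its reset times. Fix $\eta=\Lambda^{-C}\le\Lambda^{-3}$ so that, under these conditions,

$$v\le1-\frac1{2\Lambda}\quad\text{for a time }10\eta\text{ after time }0\text{ and after each reset.}\tag{4.2}$$

A *crossing* is a time at which the voltage reaches $1$. A numerical crossing $\tilde r$ produces a spike at $\lceil\tilde r\rceil$. Its *checkpoint* is $\lfloor\tilde r\rfloor+\eta$. The checkpoint of an exact crossing $r$ is $r+\eta$. The *mark* of a crossing is the value of $X$ at its checkpoint. The initial checkpoint and mark are $0$.

We modify both networks as follows. After a checkpoint $t_*$, the next crossing is the first $t\ge t_*+3\eta$ with $v(t)=1$. By (4.2), a network and its modification coincide on $\bigcap_p\mathcal N_p$ whenever either has load at most $2\Lambda$. We work with the modified networks until the end of Section 5.

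The *data* of a cycle are a fixed list of input spikes, the neuron's earlier crossings and its last mark. Numerical data also include the Brownian path up to the checkpoint. Given the data, the voltage continued without further resets is Gaussian.

Let $S(t)$ be the probability of no new crossing by time $t$. Define $\rho$ and the *hazard* $\lambda$ by

$$\rho(t,f)\,dt=\mathbb E[f(\text{next mark});\ \text{next crossing}\in dt],\qquad\lambda(t,f)=\rho(t,f)/S(t).$$

Numerical quantities carry a superscript $h$. We only evaluate densities where the deterministic part of the voltage is differentiable, and off the grid for the scheme.

**Lemma 4.1 (Crossing density).** Let $\psi$ be a Cameron–Martin direction for $B$ after $t_*$, with voltage response $g$ and $g(t)>0$. Write $B=B^\perp+Z\psi$, where $Z$ is independent of $B^\perp$ and has Gaussian density $\varphi$. Put $z=(v(t)-1)/g(t)$, and let a bar denote evaluation on the path $B-z\psi$. In either model, for $t>t_*+3\eta$,

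$$\rho(t,f)=\frac1{g(t)}\,\mathbb E\Big[\varphi(Z-z)\,|\dot{\bar v}(t)|\,\mathbf 1\{\bar v\ne1\text{ on }[t_*+3\eta,t)\}\,f(\bar Y)\Big],\tag{4.3}$$

where $Y$ is the mark that a crossing at $t$ would receive.

*Proof.* Fix $\psi$ and an interval on which $g>0$. Given $B^\perp$, we have $v(t)=1$ for exactly one value of $Z$, namely $Z-z$. This value is a locally Lipschitz function of $t$, with derivative of modulus $|\dot{\bar v}(t)|/g(t)$. The area formula gives (4.3).

The right side equals the density of $v(t)$ at $1$ times a Gaussian conditional expectation given $v(t)=1$. It is thus independent of $\psi$, so $\psi$ may be chosen separately for each $t$. ∎

**Lemma 4.2 (Network intensities).** In each modified network, the marked crossings form a point process whose conditional intensities are the hazards of the current cycles. For the scheme, we include the Brownian path between checkpoints in the mark.

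*Proof.* Condition on the history up to a crossing in the network. We show by induction that the Brownian increments after the current checkpoints are independent across neurons, each conditioned only on its neuron not having crossed again.

Until the next crossing, all input lists are fixed. That crossing is therefore the earliest of independent times with the stated hazards. These times have densities, so there are no ties. Revealing the earliest adds only a survival condition for each other neuron. For the neuron that crosses, the noise after its new checkpoint is fresh by the strong Markov property. ∎

### 4.2 Relative error of the hazard

Numerical data with checkpoint $t_*$ are *good at* $t\le T$ if:

- **(G1)** there are at most $\Lambda^2$ inputs in each unit interval;
- **(G2)** $\mathbb P(\mathcal N_p^c\mid B_p\text{ up to }t_*)\le h^{50}$;
- **(G3)** $S^h(t)\ge h^{10}$.

Exact data *shadow* them if they have the same weights and last mark, and corresponding inputs and earlier crossings satisfy $0\le\hat s_j-s_j\le2h$ and $0\le\tilde r_i-r_i\le h$.

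The discrepancy between two lags $x,x'$ is measured by

$$\vartheta(x,x')=\Big(\min\Big\{1,\Big|\frac{x'}x-1\Big|\Big\}+\frac h{\sqrt{|x|+h}}\Big)\mathbf 1\{|x|\le2\}.$$

**Proposition 4.3 (Hazard comparison).** Suppose the numerical data are good at $t$, the exact data shadow them, and $0\le t-t'\le h$. Put

$$x_j=t-\hat s_j,\quad x_j'=t'-s_j,\quad\theta=h+\sum_j\vartheta(x_j,x_j'),\quad\delta=\theta+h\sqrt{(t-t_*)_+}.$$

Then:

1. $\lambda^h(t,1)+\lambda(t',1)\lesssim1$.
2. There is $C_1$ such that, if $\theta\le\Lambda^{-C_1}$, then for all measurable $f:\mathbb R^2\to[0,1]$,
$$|\lambda^h(t,f)-\lambda(t',f)|\lesssim\delta\,\lambda^h(t,f)+h^{10}.$$

*Proof.* Call a term *negligible* if it is $O(h^{20})$. All integrands below have second moment $\lesssim1$. By Cauchy–Schwarz, events of probability $\tilde O(h^{50})$ contribute negligibly. This includes $\mathcal N_p^c$. Condition (G2) also implies that the last mark is $\tilde O(1)$ and that past overshoots are $\tilde O(h)$.

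Fix a smooth even cutoff $0\le\chi\le1$ at scale $\eta$, equal to $1$ on $[-\eta/2,\eta/2]$ and supported in $(-\eta,\eta)$. Adding a smooth compactly supported function $g$ to $G$ is a Cameron–Martin shift of norm

$$\|(\partial+\alpha)(\partial+\gamma)g\|_{L^2}/(\gamma\sigma).$$

In (4.3) we use the direction that adds $\chi$ to $G$, centred at $t'$ in the exact model and at $\lfloor t\rfloor$ in the scheme. It leaves the mark unchanged. The standard deviation of $Z$ lies between $\Lambda^{-C}$ and $C\sigma\eta^{3/2}\le C\Lambda^{-7/2}$, so we may restrict to $|Z|\le\Lambda^{-2}$. By (2.2), the numerical response differs from the shifted $\chi$ by $\tilde O(h)$, together with its first derivative.

**Step 1: early times.** Drive both cycles by the same noise from their checkpoints $t_*$ and $t_*'$. On $\mathcal N_p$ the voltages differ by $\tilde O(h)$. By (4.2), both stay below $1-1/(3\Lambda)$ for a time $8\eta$.

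If $t\le t_*+6\eta$, each density is either zero or, through the factor $\varphi(Z-z)$, negligible. Both survival probabilities are then $1$ up to a negligible term, and the proposition follows. Assume from now on that $t>t_*+6\eta$.

**Step 2: aligning the noise at the crossing.** Put $D=t'-t_*'-3\eta\ge2\eta$. Let $v_{\rm det}$ be the right side of (2.1) without $G$, computed from the exact data. In terms of the lag $u$, set

$$U^h(u)=v^h(t-u)-1,\qquad U(u)=G(\lfloor t\rfloor-u)+v_{\rm det}(t'-u)-1,\qquad Y=X(\lfloor t\rfloor+\eta).$$

The pair $(U,Y)$ describes the exact cycle, except that the noise has run for time $3\eta+O(h)$ before lag $D$, instead of $3\eta$. For such times the transition law of $X$ is Gaussian with inverse covariance $\tilde O(1)$. The two transition densities therefore have ratio $1+\tilde O(h)$ on states of size $\tilde O(1)$.

By the Markov property, we may compute $\rho(t',f)$ and $S(t')$ from $(U,Y)$, at the cost of a factor $1+\tilde O(h)$ and a negligible term.

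**Step 3: pathwise estimates.** On $\mathcal N_p$, the difference $\Delta=U^h-U$ satisfies $|\Delta|\lesssim h$ on $[0,D]$. We claim also that, for $0<u\le\eta$,

$$|\Delta'(0)|\lesssim\theta,\qquad|\Delta(u)-\Delta(0)|\lesssim u\Big(\theta+\frac h{\sqrt{u+h}}\Big).\tag{4.4}$$

The noise part of $\Delta$ is $e(t-u)+\int_{\lfloor t\rfloor}^t\dot G(y-u)\,dy$. By Lemma 2.2, its derivative is $\tilde O(h)$ at $0$ and $\tilde O(\sqrt h)$ everywhere, and its increment is $\tilde O(h\sqrt{u+h})$. These bounds give (4.4) for this part.

The terms from $\mu$, the resets and the replacement of $K^h$ by $K$ are $\tilde O(h)$ together with their derivatives.

It remains to treat $K(x_j-u)-K(x_j'-u)$. Apart from a unit jump at $0$, the function $\dot K$ is Lipschitz with exponential decay. The jump affects the derivative of this term only for lags between $x_j$ and $x_j'$. These lags occupy at most $Cu\min\{1,|x_j'/x_j-1|\}$ of $[0,u]$, and they include $0$ only if that minimum is $1$. This proves (4.4).

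Let $\bar U=U-U(0)\chi$ and $\bar U^h$ be the paths appearing in (4.3). Their difference obeys the same bounds, and their weights $\varphi(Z-z)/g$ have ratio $1+\tilde O(h)$. Both paths are negative near lag $D$, by (4.2). The indicator in (4.3) therefore says that the path is negative on $(0,D]$.

**Step 4: the critical crossing speed.** For a path $V$ with $V(0)=0$, define

$$A(V)=-V'(0),\qquad R_V(u)=\frac{V(u)}u+A(V),\qquad a(V)=\sup_{0<u\le\eta/4}R_V(u)\ge0.$$

Negativity of $V$ on $(0,\eta/4]$ follows from $A>a$, and it implies $A\ge a$.

Put $u_1=\min_j|x_j'|$. Lemma 2.2 and (4.4) give

$$|R_{\bar U}(u)|\lesssim\sqrt{u+h}+\mathbf 1\{u\ge u_1\},\qquad|R_{\bar U^h}(u)-R_{\bar U}(u)|\lesssim\theta+\frac h{\sqrt{u+h}}.$$

Note that $\theta\lesssim1$, and that $h/\sqrt{u_1+h}\le2\theta$ when $u_1\le\eta$. Multiplying the two estimates yields

$$|a(\bar U^h)^2-a(\bar U)^2|\lesssim\theta.\tag{4.5}$$

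This is the central estimate. Our bound for the critical speed itself is only of order $\theta+\sqrt h$, but the flux weight $A\,dA$ depends on it through its square.

Define

$$F_x(V)=A(V)\,\mathbf 1\Big\{A(V)>\sqrt{(a(V)^2+x)_+},\ \ V<0\text{ on }[\eta/4,D]\Big\}.$$

Let $\chi_1\ge0$ be a smooth cutoff supported in $(\eta/4,D+\eta)$ and equal to $1$ on $[\eta/2,D]$, with its first two derivatives $\tilde O(1)$. For a sufficiently large $M=\Lambda^C$, put

$$\omega(u)=M\theta\,u\chi(u)+Mh\,\chi_1(u).$$

Subtracting $\omega$ raises $A$ by $M\theta$ and leaves $a$ unchanged. It also lowers the path by at least $Mh\eta/4$ on $[\eta/4,D]$. Steps 3 and 4 therefore give

$$F_{M\theta}(\bar U+\omega)\le A(\bar U^h)\mathbf 1\{\bar U^h<0\text{ on }(0,D]\}\le F_{-M\theta}(\bar U-\omega).\tag{4.6}$$

**Step 5: averaging.** Assume $\theta\le\Lambda^{-C_1}$. Let $\nu$ be the law of $(\bar U,Y)$ weighted by $\varphi(Z-U(0))$. It is a constant of size $\tilde O(1)$ times the Gaussian law conditioned on $U(0)=0$.

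The shift $\omega$ vanishes at $0$, leaves $Y$ unchanged, and has Cameron–Martin norm $\tilde O(\delta)$. Its Cameron–Martin density is $1+\tilde O(\delta)$ unless a standard normal variable exceeds $\Lambda$ in modulus. Removing $\pm\omega$ from the $\nu$-integrals of the outer terms in (4.6), multiplied by $f(Y)$, thus costs that factor and a negligible term.

Next write $V=V_0-Z_1u\chi(u)$ under $\nu$, with $Z_1$ Gaussian and independent of $(V_0,Y)$. Given $(V_0,Y)$:

- $a$ is fixed;
- $A$ has a Gaussian density $g_1$, with variance between $\Lambda^{-C}$ and $\Lambda^C$;
- negativity on $[\eta/4,D]$ has the form $A>a_1$, for some $a_1\in[-\infty,\infty]$.

The conditional expectation of $F_x$ is therefore

$$J\big(\max\{(a_1)_+^2,\ a^2+x,\ 0\}\big),\qquad J(z)=\int_{\sqrt z}^\infty y\,g_1(y)\,dy.$$

Apart from a negligible contribution, $a$ and the mean of $g_1$ are $\tilde O(1)$. For $z\lesssim1$, the function $\log g_1$ is then $\tilde O(1)$-Lipschitz on $[\sqrt z,\sqrt z+1]$. Integrating over a subinterval of length $\Lambda^{-C}$ gives

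$$|J'(z)|=\tfrac12g_1(\sqrt z)\lesssim J(z).$$

The arguments of $J$ for $x=\pm M\theta$ and $x=0$ differ by at most $M\theta$, and they differ only when both are $\tilde O(1)$. Replacing $F_{\pm M\theta}$ by $F_0$ thus costs a factor $1+\tilde O(\theta)$.

Since $A=a$ has $\nu$-measure zero, the integral of $F_0f$ is the exact crossing density from Step 2. We conclude that

$$\rho^h(t,f)=(1+\tilde O(\delta))\,\rho(t',f)+O(h^{20}).\tag{4.7}$$

**Step 6: survival and boundedness.** This step does not require $\theta$ to be small. On $\mathcal N_p$, the event $\{U^h<0\text{ on }[0,D]\}$ lies between the corresponding events for $U\pm Mh$. A shift equal to $Mh$ on $[0,D]$ can be chosen with norm $\tilde O(h\sqrt{1+D})$. The Cameron–Martin argument gives

$$S^h(t)=\big(1+\tilde O(h\sqrt{1+D})\big)S(t')+O(h^{20}).\tag{4.8}$$

By (G3) and (4.1), $S(t')\ge h^{10}/2$. Dividing (4.7) by (4.8) proves assertion 2.

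For assertion 1, note that $z^*=Z-U(0)$ and $\bar U$ are independent of $Z$. If $\bar U<0$ on $(0,D]$ and $Z<z^*$, then $U<0$ on $[0,D]$. Moreover, $\varphi(z)\lesssim\int_{-\infty}^z\varphi$ for $|z|\lesssim1$, and $A\lesssim1$ on $\mathcal N_p$. Hence $\rho(t',1)\lesssim S(t')+h^{20}$, which bounds $\lambda(t',1)$.

To bound $\lambda^h(t,1)$, apply assertion 2 to the exact data with $s_j=\hat s_j$, $r_i=\tilde r_i$ and $t'=t$. For these data $\theta\lesssim\sqrt h$. ∎

## 5 Networks: preserving spike order and accumulating errors

Fix $\bar\lambda=\Lambda^C$ at least twice the bound in Proposition 4.3(1). Give each neuron an independent Poisson process of *candidates* on $[0,T]$, with rate $\bar\lambda$.

We use the following form of thinning [10, 11]. Accept a candidate with probability equal to the conditional intensity divided by $\bar\lambda$, and draw its mark accordingly. Reject it if that ratio exceeds $1$. The resulting law agrees with the original law on trajectories along which the intensities are at most $\bar\lambda$ almost everywhere.

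### 5.1 Moving the candidates

The scheme delays the effect of a crossing until the end of its step. If both models used the same candidates, they would disagree about which spikes precede which inputs at a rate of order $h$. We move the candidates to prevent this.

A *link* is a pair $(a,b)$ of candidates such that the neuron of $a$ is presynaptic to that of $b$. It is *reciprocal* if the two neurons form a reciprocal pair, and *one-way* otherwise. Given original times $t_a$ and new times $t_a'$, put

$$x_{ab}=t_b-\lceil t_a\rceil,\qquad x'_{ab}=t_b'-t_a',\qquad\vartheta_{ab}=\vartheta(x_{ab},x_{ab}').$$

**Lemma 5.1 (Alignment).** There is a measurable choice of $t_a'\in[t_a-h,t_a]\cap(0,T]$ that preserves the order on each neuron and has the following properties.

1. The law of the moved candidates is within $\tilde O(h\sqrt{NT})$ of the Poisson law in total variation.
2. We have
$$\mathbb E\sum_{\text{one-way}}\vartheta_{ab}^2\lesssim h^2NT,\qquad\mathbb E\sum_{\text{reciprocal}}\vartheta_{ab}\lesssim hN_{\leftrightarrow}T.$$

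*Proof.* **Step 1: matching.** A *cell* is an interval $(i2^jh,(i+1)2^jh]\subset(0,T]$ with $j\ge0$ and length at most $1$.

A one-way link is *isolated* in a cell if the cell contains both its candidates, and contains no other candidate of its two neurons or of their neighbours. Such a link is called *matched*, and $J_{ab}$ denotes its largest isolating cell. Intersecting cells are nested, so each candidate belongs to at most one matched link.

Moving $a$ and $b$ within $J_{ab}$ changes neither the matched links nor their cells. Indeed, only proper subcells of $J_{ab}$ change their contents, and any other link inside $J_{ab}$ involves no neuron equal or adjacent to those of $a$ and $b$. Condition on the matched links, their cells and all remaining candidates. The pairs $(t_a,t_b)$ are then independent and uniform on $J_{ab}^2$.

The expected number of matched links with cell length $\ell$ is $\tilde O(NT\ell^2)$. If the cell has a parent, that parent must contain a third nearby candidate, which gives $\tilde O(N\cdot(T/\ell)\cdot\ell^3)$. Cells without a parent obey the same bound, because there are at most $2T$ longer than $1/2$ and at most one of each smaller length.

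**Step 2: matched links.** Suppose $t_a$ is more than $2h$ from both ends of $J_{ab}$. Let $\Psi$ be the map of $J_{ab}$ that fixes its endpoints, sends $\lceil t_a\rceil$ to $t_a$, and is linear on each side. Set $t_b'=\Psi(t_b)$. All other candidates stay fixed.

Then $x'_{ab}/x_{ab}=\Psi'(t_b)$, and $|\Psi'-1|\le h/y$ on a side of length $y$. Averaging over $t_b$ and then $t_a$ gives

$$\mathbb E(\Psi'(t_b)-1)^2\le\frac{Ch^2|\log h|}{\ell^2}.$$

This also bounds the squared Hellinger distance between the law of $(t_a,t_b')$ and the uniform law, which equals $\mathbb E(\sqrt{\Psi'(t_b)}-1)^2$. Here we take $\Psi$ to be the identity when $t_a$ is within $2h$ of an end.

That last case has probability at most $4h/\ell$. In it, $\min\{1,|x'_{ab}/x_{ab}-1|\}^2$ has conditional mean at most $4h/\ell$, so its contribution is also $O(h^2/\ell^2)$.

Summing over links and over the $O(|\log h|)$ lengths gives $\tilde O(h^2NT)$. Squared Hellinger distance is subadditive on products and $\mathrm{TV}\le\mathrm{Hel}$, so assertion 1 follows.

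**Step 3: other links.** For $h\le u\le4$, the expected number of unmatched one-way links with $|t_a-t_b|\le u$ is $\tilde O(NTu^2)$.

To see this, suppose the smallest common cell has length $\ell$. The possible pairs of times have measure $O(Tu^2/\ell)$, since either $\ell=h$ or they straddle its midpoint. A third nearby candidate must lie in the cell, which has probability $\tilde O(\ell)$. Now sum over $\ell$. If there is no common cell, the times straddle one of the $\tilde O(T)$ endpoints of maximal cells, and the same bound follows.

Every link satisfies

$$\min\{1,|x'_{ab}/x_{ab}-1|\}\le\frac{Ch}{|t_a-t_b|+h}.$$

Summing squares over dyadic distances gives $\tilde O(h^2NT)$ for unmatched one-way links. Reciprocal links within distance $u$ have expected number $\tilde O(N_{\leftrightarrow}Tu)$, so their first powers sum to $\tilde O(hN_{\leftrightarrow}T)$. The remaining term $h/\sqrt{|x|+h}$ in $\vartheta$ satisfies both bounds by direct integration. ∎

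### 5.2 A chain rule with two kinds of error

**Lemma 5.2.** Let $\xi_1,\dots,\xi_m$ be adapted to a filtration $(\mathcal G_i)$, with conditional laws $P_i$ given $\mathcal G_{i-1}$. Let $Q$ be the law generated by kernels $Q_i(\xi_1,\dots,\xi_{i-1};\cdot)$. Let the events $\Gamma_i$ and the variables $\epsilon_i,\epsilon_i'\ge0$ be $\mathcal G_{i-1}$-measurable.

Suppose that on $\Gamma_i$, either $\mathrm{Hel}^2(P_i,Q_i)\le\epsilon_i$ or $\mathrm{TV}(P_i,Q_i)\le\epsilon_i'$. Then for every measurable $E$,

$$\mathbb P\Big(\xi\in E,\ \bigcap_i\Gamma_i\Big)\le Q(E)+11\Big(\mathbb E\sum_i\epsilon_i\Big)^{1/2}+\mathbb E\sum_i\epsilon_i'.$$

*Proof.* On $\Gamma_i$, let $L_i^2$ be the density at $\xi_i$ of the absolutely continuous part of $Q_i$ with respect to $P_i$. Elsewhere set $L_i=1$. Backward induction gives

$$\mathbb E\Big[\mathbf 1_{\{\xi\in E\}\cap\bigcap\Gamma_i}\prod_iL_i^2\Big]\le Q(E).$$

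It suffices to bound $\mathbb E(1-\prod L_i^2)_+$.

Let $I$ be the predictable set of indices at which $\Gamma_i$ and the Hellinger bound hold. Then

$$\Big(1-\prod_iL_i^2\Big)_+\le2\Big(1-\prod_{i\in I}L_i\Big)_++\sum_{i\notin I}(1-L_i^2)_+.$$

The last sum has expectation at most $\mathbb E\sum\epsilon_i'$. Also,

$$\Big(1-\prod_IL_i\Big)_+\le\Big|\sum_I(1-L_i)\Big|+4\sum_I(1-L_i)^2.$$

This is immediate if some $L_i<1/2$. Otherwise it follows from $-\log(1-x)\le x+x^2$ for $x\le1/2$.

For $i\in I$, the conditional mean of $1-L_i$ is $\mathrm{Hel}^2/2$, and its conditional second moment is at most $\mathrm{Hel}^2$. Put $s=\mathbb E\sum\epsilon_i$. Martingale orthogonality bounds the expectation of the last display by $\sqrt s+s/2+4s$. We may assume $s\le1$, and the lemma follows. ∎

### 5.3 Proof of Theorem 2.4

**Step 1: good numerical trajectories.** Let $\mathcal T$ be the set of marked numerical trajectories with load at most $\Lambda$ whose data are good throughout every cycle, up to time $T$. We claim

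$$\mathbb P(\mathcal T^c)\le\pi_\Lambda+\tilde O(h^8).$$

The modified load exceeds $\Lambda$ with probability at most $\pi_\Lambda+Nh^{100}$, and the load bound implies (G1). Doob's maximal inequality bounds the failure probability of (G2) by $Nh^{50}$.

For (G3), $-\log S^h$ is the intensity integrated over the cycle. At the end of the cycle it is stochastically dominated by a unit exponential variable. Each of the $\tilde O(NT)$ possible cycles therefore fails with probability at most $h^{10}$.

Generate a numerical trajectory $\Xi$ by thinning the original candidates. By Lemma 4.2 and Proposition 4.3(1), its law is correct on $\mathcal T$. Let $\Xi'$ consist of the same accepted candidates and their marks in $\mathbb R^2$, placed at the moved times.

If $\Xi\in\mathcal T$, the cycles of $\Xi'$ shadow those of $\Xi$ and end no later. Proposition 4.3(1), with $t=t'$, shows that the exact intensities along $\Xi'$ are at most $\bar\lambda$.

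**Step 2: a common order of decisions.** If $x_{ab}$ and $x'_{ab}$ have different signs, then $\vartheta_{ab}\ge1$. By Lemma 5.1, this happens for some link with probability $\tilde O(h^2NT+hN_{\leftrightarrow}T)$. Condition on candidates for which it does not.

The numerical decision at $b$ depends on earlier decisions of the same neuron and on links with $x_{ab}>0$. The exact decision at $t_b'$ depends on the same candidates. Both sequences of decisions can therefore be generated in increasing order of $t'$.

Let $\xi_b$ record either rejection or the accepted mark in $\mathbb R^2$. Let $P_b$ and $Q_b$ be its numerical and exact kernels. The filtration also contains the Brownian segments in the numerical marks. Let $\Gamma_b$ be the event that the numerical data are good at $t_b$.

**Step 3: the cost of one decision.** Split $\theta=\theta_1+\theta_2$, where $\theta_2$ contains the terms from reciprocal links. Let $A_b=(t_b-t_*)_+$ be the age of the cycle. We claim that on $\Gamma_b$, either

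$$\mathrm{TV}(P_b,Q_b)\lesssim\theta_2\qquad\text{or}\qquad\mathrm{Hel}^2(P_b,Q_b)\lesssim\theta_1^2+h^2A_b\,P_b(\text{accept}).\tag{5.1}$$

This is trivial if $\theta>\Lambda^{-C_1}$. Otherwise Proposition 4.3(2) gives $\mathrm{TV}\lesssim\delta$.

For the Hellinger distance, suppose finite measures satisfy $|P(f)-Q(f)|\le\epsilon P(f)+\iota$ whenever $0\le f\le1$. Then $\int(|dP-dQ|-\epsilon\,dP)_+\le2\iota$. Splitting according to whether $|dP-dQ|\le2\epsilon\,dP$ gives $\mathrm{Hel}^2\le4\epsilon^2P(1)+4\iota$.

Apply this to the accepted outcomes. Both rejection probabilities are at least $1/2$, so rejection contributes at most their squared difference. Hence

$$\mathrm{Hel}^2(P_b,Q_b)\lesssim\delta^2P_b(\text{accept})+h^{10}.$$

If $\theta_2\ge\delta/2$ we obtain the first alternative in (5.1), and otherwise the second.

**Step 4: summation.** By (G1), $\theta_1$ has $\tilde O(1)$ nonzero terms. Cauchy–Schwarz and Lemma 5.1 give

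$$\mathbb E\sum_b\mathbf 1_{\Gamma_b}\theta_1^2\lesssim h^2NT,\qquad\mathbb E\sum_b\theta_2\lesssim hN_{\leftrightarrow}T.$$

The cycles of a neuron do not overlap, so

$$\mathbb E\sum_bA_bP_b(\text{accept})=\mathbb E\sum_{b\text{ accepted}}A_b\le NT.$$

Apply Lemma 5.2 and average over the candidates, using Jensen's inequality. Then use Lemma 5.1(1) to replace the moved candidates in the exact thinning by Poisson candidates. By Step 1, we need only consider exact trajectories on which thinning gives the correct law. For every measurable set $E$ of exact trajectories, we obtain

$$\mathbb P(\Xi\in\mathcal T,\ \Xi'\in E)\le\mathbb P_{\rm exact}(E)+\tilde O\big(h\sqrt{NT}+hN_{\leftrightarrow}T\big).$$

**Step 5: conclusion.** The law of $\Xi'$ is thus within $\pi_\Lambda+\tilde O(h\sqrt{NT}+hN_{\leftrightarrow}T)$ of the exact law in total variation. Couple these two maximally. Also couple $\Xi$ with the numerical network so that they agree on $\mathcal T$.

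When both couplings succeed and $\Xi\in\mathcal T$, all counts agree and each spike-time error equals $\lceil t_b\rceil-t_b'\in[0,2h]$. Both loads are then at most $2\Lambda$. Removing the modification of Section 4.1 costs at most $2Nh^{100}$. This proves the bound on $d(h,T)$.

A readout of the first kind has weak error at most $2d+2\Lambda h$. For the second kind, $I_p(T)$ is a filtered sum of input spikes plus an independent Gaussian term. Couple the input spikes as above and the Gaussian terms by a common Brownian motion. Outside an event of probability $d+\pi_\Lambda+h^{100}$, the currents differ by $\tilde O(h)$. This gives the readout bound. ∎

## 6 Discussion

For the sparse networks treated here, the worst-case step-size requirement is determined up to logarithms. Without reciprocal pairs it is $h\ll(NT)^{-1/2}$. With them one also needs $h\ll(N_{\leftrightarrow}T)^{-1}$. The shortest directed cycle, which enters the recurrent strong bounds of [1], therefore also matters for weak error, through whether its length is two.

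The lower bounds come from ties rather than from subthreshold truncation error. Section 3 applies equally to a scheme that integrates the linear dynamics exactly but detects and delivers spikes on the grid.

**Fixed noise.** The examples use $\sigma=1/|\log h|$. They rule out better dependence on $N$ and $T$ with constants polynomial in $1/\sigma$ and the other local bounds. They do not settle whether the reciprocal term persists at fixed noise. Nor do they exclude the uniform bounds that [1] suggests under additional mixing or balance hypotheses.

**Dense networks and voltage readouts.** The degree enters Theorem 2.4 through an unoptimized power of $\Lambda$, so we claim no sharpness for dense graphs. The theorem covers functionals of entire spike trains, but it does not cover the voltage-dependent terminal observables allowed in [1].

**Signs of reciprocal pairs.** Our linear example uses mutual inhibition. We do not know whether pairs containing an excitatory synapse can be omitted from $N_{\leftrightarrow}$.

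## 7 Appendix. Noise and load estimates

*Proof of Lemma 2.2.* We have $e(t)=\gamma\sigma\int_0^tk_t(u)\,dB(u)$, where $k_t(u)=K^h(t-\lceil u\rceil)-K(t-u)$. By (2.2), $|k_t(u)|\le Che^{-c(t-u)}$. The same bound holds for $|\partial_tk_t(u)|$ when $u\le t-h$. Itô's isometry gives

$$\mathrm{Var}\,e(t)\le C\sigma^2h^2,\qquad\mathrm{Var}(e(t)-e(t'))\le C\sigma^2h^2(h+|t-t'|).$$

Both $\dot G^h(t)$, taken as a right derivative, and $\dot G(\lfloor t\rfloor)$ integrate the noise up to $\lfloor t\rfloor$. Their kernels differ by at most $Che^{-c(t-u)}$, so their difference has variance at most $C\sigma^2h^2$. The variances of $X(t)$ and $\dot G(t)-\dot G(t')$ are at most $C\sigma^2$ and $C\sigma^2|t-t'|$.

Gaussian tails and a union bound prove the estimates at grid times. The Brownian maximal inequality bounds the oscillation of $\dot G$ on every step by $C\sigma\sqrt{h|\log h|}$. The same bound then holds for $|\dot e|$, which extends the estimates to all times. ∎

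*Proof of Proposition 2.5.* On $\bigcap_p\mathcal N_p$, the nonsynaptic part of every numerical current is at most $M=O(|\log h|^{1/2})$. Between consecutive spikes of $p$, the voltage update forces $h\sum_m(I_p^h(mh))_+\ge1$.

Let $n_p$ be the load of neuron $p$. Sum over a unit interval and use $h\sum_{j\ge0}(1-\gamma h)^j=\tau_{\rm c}$ to obtain

$$n_p\le1+2M+\tau_{\rm c}\sum_q(W_{pq})_+\,n_q.$$

In the feedforward case, induct over the layers. In the other case, take the maximum over $p$. Both give $\max_pn_p=O(|\log h|^{1/2})$, which is below $|\log h|$ for small $h$. The exceptional probability is at most $Nh^{100}$. ∎
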